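# A Bounded Bayesian for Noisy Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

An ideal Bayesian who receives noisy reports about $n$ propositions incurs a total forecasting error of at most $n\ln 2$, however long she forecasts. Her forecasts, however, are intractable. This paper asks how much of her guarantee a polynomial-time agent can keep. When each report has known reliability and concerns an adaptively chosen clause of at most $r$ literals, a deterministic polynomial-time agent is shown to have total Kullback–Leibler error $O(n^{r/2}\log^3 n)$ over the whole infinite sequence. Her forecasts converge to the Bayesian's for every prior at once. For arbitrary statements about two propositions the error is $O(n\log^3 n)$, which matches the ideal Bayesian up to logarithmic factors. For $r\ge 3$ the exponent $r/2$ is optimal under the hypergraph planted clique conjecture.

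## 1 INTRODUCTION

An agent may be uncertain about many propositions, although any one situation turns on only a few of them. She can reason exactly in the small world of those few propositions. The difficulty is to carry evidence from one small world to another. A joint distribution over all the propositions does this perfectly, but she cannot compute with it.

Laskey (1992) proposed judging such an agent by how closely her forecasts approach those of the larger-world model. She proved convergence for a search over models, and left its short-term accuracy open. The ideal Bayesian sets a clear standard for that question: her errors have a finite sum, proportional to the number of propositions. This paper asks how small the sum can be made in polynomial time.

Earlier efficient methods give bounds that grow with the number $T$ of forecasts. Improving on Hazan, Kale and Shalev-Shwartz (2012), Christiano (2014) obtained regret $O(\sqrt{nT})$ for predictions involving two propositions, and $O(\sqrt{n^{\lceil r/2\rceil}T})$ for $r$ propositions. These bounds hold even for adversarial outcomes. Conjunctions can be learned efficiently from noisy labels (Angluin and Laird, 1988; Kearns, 1998). Treating them as halfspaces with a margin gives error $\varepsilon$ from about $n/\varepsilon^2$ examples when $r$ is fixed. For general halfspaces there is evidence that efficient methods cannot reach the Bayesian rate $1/\varepsilon$ (Diakonikolas et al., 2023). Ohn (2026) studies when fast rates survive approximation of the posterior, but here no tractable approximation is at hand.

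One can stop the growth in $T$ by learning each frequently reported clause separately. This caps $T$ near $n^r$ and suggests a total error near $n^{(r+1)/2}$, or $n^{3/2}$ for pairs. I know of no better bound in the literature.

I show that the right exponent for clauses is $r/2$. Theorem 5 gives an agent who attains it, and Theorem 9 shows that, under a standard hardness conjecture, no efficient agent does better. For pairs the exponent is 1, and the result extends to every statement about two propositions. In that case exact inference is #P-hard, yet its intractability costs the forecaster only a polylogarithmic factor. The exponent $r/2$ is familiar from the refutation of constraint satisfaction problems (Kothari et al., 2017; Hsieh, Kothari and Mohanty, 2023). Those results concern certifying a fixed instance, not the total error of an unending forecast.

The agent keeps no joint distribution. She keeps her beliefs calibrated on a polynomial number of sets of events, and deduces facts about the world from her own calibration. The calibration method is defensive forecasting (Vovk, Takemura and Shafer, 2005), in the hedged, many-test form of Foster and Hart (2021) and Gupta et al. (2022). Excluding the neighbors of a vertex is an old device in the study of independent sets (Kleitman and Winston, 1982). The new steps are a test on time-ordered paths of length two (Lemma 3), and a counting argument showing that such paths must accumulate whatever the order of events (Lemma 4).

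## 2 FORECASTING FROM NOISY REPORTS

The larger world consists of $n\ge2$ propositions, whose unknown truth values form a vector $\omega\in\{0,1\}^n$. In period $t$ the agent is shown a statement $c_t$ about a few of them, together with two numbers $\varphi_t^0,\varphi_t^1\in[0,1]$. Let $z_t\in\{0,1\}$ be the truth value of $c_t$. The event $E_t$, with indicator $X_t$, is a noisy report on $c_t$.

Let $\mathcal H_{t-1}$ represent everything known before $X_t$ is observed, including $c_t$, $\varphi_t^0$ and $\varphi_t^1$. I assume that

$$P_\omega(E_t\mid\mathcal H_{t-1})=\varphi_t^{z_t}. \tag{1}$$

Nothing else is assumed. The statements and reliabilities may depend on earlier reports, on earlier forecasts, and on $\omega$. The agent observes $X_t$ but never $z_t$.

Before observing $X_t$ she announces a probability $p_t$ for $E_t$. Write $d(a\,\|\,b)$ for the Kullback–Leibler divergence between Bernoulli distributions with means $a$ and $b$. Her *total error* is

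$$\mathrm{Err}(\omega)=\mathbb E_\omega\sum_{t=1}^\infty d(\varphi_t^{z_t}\,\|\,p_t). \tag{2}$$

A *literal* is a proposition or its negation. Fix $r\ge 2$. A *conjunction* is an ordered $r$-tuple of literals, with repetitions allowed, and is true when all its literals are. A *clause* is the negation of a conjunction. Exchanging $\varphi_t^0$ and $\varphi_t^1$ turns a report on a clause into a report on a conjunction, so until Section 3.4 every $c_t$ is a conjunction. Put

$$\nu=2n,\qquad M=\nu^{r/2},\qquad L=15\ln M.$$

There are $\nu$ literals and $M^2$ conjunctions, and $M\ge4$. Running time counts arithmetic operations on real numbers. Section 3.4 also uses matrix exponentials, counted at polynomial cost. Proofs are collected in the Appendix.

## 3 CALIBRATION, ACCEPTANCE AND REJECTION

### 3.1 THE MIXTURE MODEL AND ISOLATED SMALL WORLDS

A prior on $\omega$ defines a mixture of the $P_\omega$, whose forecasts are $P(E_t\mid\mathcal H_{t-1})$. Averaged over the prior, their total error is at most the entropy of $\omega$, and so at most $n\ln2$. No agent does better in the worst case, as noiseless reports on the $n$ propositions show.

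These forecasts are hard to compute even for $r=2$. Under a uniform prior and noiseless reports, they count the solutions of a 2-CNF formula, which is #P-hard (Valiant, 1979). At the other extreme, an agent could apply Bayes' rule to each conjunction in isolation. This is easy, but she then pays separately for each of the $M^2$ conjunctions.

The agent of this paper chooses a degree of belief $q_t$ in $c_t$ and forecasts

$$p_t=(1-q_t)\varphi_t^0+q_t\varphi_t^1.$$

Let $\lambda_t=-\ln q_t$ if $z_t=1$, and $\lambda_t=-\ln(1-q_t)$ otherwise.

Reports differ in strength. Let $f^z(x)$ be the probability that $X_t=x$ when $z_t=z$. Put $\bar f=(f^0+f^1)/2$ and $g=(f^1-f^0)/(f^1+f^0)$, with $0/0=0$. Define

$$w_t=\sum_x\bar f(x)g(x)^2,\qquad Y_t=\frac{g(X_t)+w_t}{2}. \tag{3}$$

The *weight* $w_t$ lies in $[0,1]$ and is known in advance. The observable $Y_t$ is an unbiased estimate of $w_tz_t$.

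Call a statement *settled* once the past reports on it have total weight at least $L$. For a settled statement, the agent takes $q_t$ to be its posterior probability in isolation, computed from prior $1/2$ and all past reports on it.

*Lemma 1:*

(a) For any $\mathcal H_{t-1}$-measurable $q\in[0,1]$, the variable $Y_t-qw_t$ has absolute value at most 1, conditional mean $w_t(z_t-q)$, and conditional second moment at most $2w_t$.

(b) $d(\varphi_t^{z_t}\,\|\,p_t)\le2w_t\lambda_t$.

(c) If there are at most $M^2$ possible statements, the periods with settled statements contribute at most 1 to (2). The other periods have total weight at most $2LM^2$.

It remains to control the sum of $w_t\lambda_t$ over the unsettled periods.

### 3.2 LEVELS OF BELIEF

The agent uses $J=\lceil\log_2M\rceil$ *levels*, with beliefs $\beta_j=2^{-j}$ for $j=1,\dots,J$. In certain periods, called *open* and specified below, she chooses shares $\pi_{tj}\ge0$ summing to 1 and sets $q_t=\sum_j\pi_{tj}\beta_j$. In other periods all shares are zero. The *mass* of period $t$ at level $j$ is $m_{tj}=\pi_{tj}w_t$. When one level is under discussion I write $\beta$ and $m_t$.

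A *test* at level $j$ has a rate $\eta\le1/2$ and coefficients $a_t\in[0,1]$, each known before the shares for period $t$ are chosen. Its capital starts at 1. In period $t$ the capital is multiplied by

$$\begin{cases}1+\eta\pi_{tj}a_t\,(Y_t-2\beta_jw_t)&\text{for an upper test,}\\[2pt] 1+\eta\pi_{tj}a_t\,(\beta_jw_t/2-Y_t)&\text{for a lower test.}\end{cases} \tag{4}$$

An upper test bets that statements at this level are true more often than the agent believes, and a lower test bets the reverse. Level 1 has no upper tests and level $J$ has no lower tests. Every lower test has rate $\eta=\beta_j/16$.

The shares are chosen to cancel the bets. Let $U_j$ be the sum of $\eta a_t$ times current capital over the upper tests at level $j$. Let $D_j$ be the same sum over the lower tests, and put $G_j=U_j-D_j$. Since $G_1\le0\le G_J$, some $j$ has $G_j\le0\le G_{j+1}$. The agent divides the period between these two levels so that

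$$\pi_{tj}G_j+\pi_{t,j+1}G_{j+1}=0. \tag{5}$$

For a given test, let $A=\sum a_tm_t$ and $A^+=\sum a_tm_tz_t$, summed over the periods so far. The agent knows $A$ but not $A^+$.

*Lemma 2:* Suppose there are at most $M^7$ tests. With probability at least $1-1/M$, the following hold at all times. Every upper test satisfies

$$A^+\le(2\beta+4\eta)A+L/\eta, \tag{6}$$

and every lower test with $A\ge128L/\beta^2$ satisfies

$$A^+\ge\beta A/8. \tag{7}$$

Call the agent *calibrated* on this event.

### 3.3 ACCEPTANCE AND REJECTION

The idea is easiest to see for $r=2$, with logarithms ignored. Suppose the periods at a level with small $\beta$ form a graph of degree $\Delta$ on the literals, where $\Delta$ is a large multiple of $1/\beta$. Call an edge true if both its literals are true. Calibration at a single literal shows that it meets at most about $\sqrt\Delta$ true edges.

Now fix a literal $v$, and consider the $\Delta^2$ edges at its neighbors. Calibration requires about $\beta\Delta^2$ of them to be true. If $v$ were true, each of these true edges would lie at a neighbor joined to $v$ by a true edge. There could then be only about $\sqrt\Delta\cdot\sqrt\Delta=\Delta$ of them, which is too few. So $v$ is false, and the agent can stop sending it to this level.

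The definitions below adapt this argument to irregular graphs, to edges that arrive adaptively, and to general $r$.

Put $C=10^5$. Put $\kappa=1$ if $r$ is even and $\kappa=\sqrt\nu$ if $r$ is odd. A level $j<J$ is *fine* if $\beta_j\le1/(C\kappa)$, and *coarse* otherwise.

Each conjunction has two *halves*. The half on side 1 consists of its first $\lfloor r/2\rfloor$ literals, and the half on side 2 consists of the rest. Halves on different sides are regarded as distinct. The two sides have $N_1=M/\kappa$ and $N_2=M\kappa$ possible halves. At a fine level, define the capacities

$$\Delta_1=\frac{CL\kappa}{\beta},\qquad\Delta_2=\frac{CL}{\kappa\beta}. \tag{8}$$

Both are at least $C^2L$.

At each fine level, the history of each half is cut into *blocks*. If a half on side $i$ has previously received mass $x$ at this level, its next period falls in its block number $\lfloor x/\Delta_i\rfloor$. Thus every period of positive mass belongs to one block on each side. Each block has mass at most $\Delta_i+1$.

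For a block $b$, let $h_t(b)$ be the mass of the periods before $t$ that belong to $b$ and share their block on the other side with period $t$. These periods all concern one conjunction, which was unsettled, so $h_t(b)\le2L$. The *path mass* of $b$ is

$$\Pi_b=\sum_tm_t\,h_t(b), \tag{9}$$

summed over the periods so far.

The agent runs four families of tests:

- At each level $j\ge2$, an upper test with $a_t=1$ and $\eta=\beta_j$.
- At each coarse level and for each literal, a lower test whose coefficient indicates that $c_t$ contains the literal.
- At each fine level and for each block on side $i$, an upper test with rate $\eta_i=\sqrt{L/\Delta_i}$ whose coefficient indicates that period $t$ falls in the block.
- At each fine level and for each block $b$, a lower test with $a_t=h_t(b)/(2L)$.

She *accepts* a literal once the periods containing it have mass at least $128L/\beta^2$ at some coarse level. She *rejects* a half once one of its blocks, at some fine level, has $\Pi_b\ge\Delta_1\Delta_2/72$. Both decisions are permanent.

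The complete procedure, called CAR (calibrate, accept, reject), applies the first of these rules that fits:

1. If $c_t$ is settled, use its isolated posterior.
2. If a half of $c_t$ has been rejected, set $q_t=\beta_J$.
3. If all literals of $c_t$ have been accepted, set $q_t=1-\beta_J$.
4. Otherwise the period is open. Choose the shares by (5).

*Lemma 3:* CAR uses at most $M^7$ tests. If the agent is calibrated, every accepted literal is true and every rejected half is false.

*Lemma 4:* On every sequence of reports, the total mass $V_j$ at each level satisfies $\beta_jV_j\le129\,CLM$.

Lemma 3 says that the agent's decisions are sound. Lemma 4 says that she makes them soon enough to limit the mass at each level. Together they give the main result.

*Theorem 5:* There is an absolute constant $c$ such that, for every $\omega$ and every way of choosing conjunctions and reliabilities, CAR has

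$$\mathrm{Err}(\omega)\le c\,M\ln^3M. \tag{10}$$

For fixed $r$ this is $O(n^{r/2}\log^3n)$. CAR is deterministic. It stores $n^{O(r)}$ numbers and performs $n^{O(r)}$ operations per period.

*Corollary 6:* For every prior on $\omega$, under the mixture distribution,

$$\mathbb E\sum_{t=1}^\infty d\big(P(E_t\mid\mathcal H_{t-1})\,\|\,p_t\big)\le c\,M\ln^3M. \tag{11}$$

Hence $p_t-P(E_t\mid\mathcal H_{t-1})\to0$ with probability 1. The expected number of periods in which the two forecasts differ by more than $\varepsilon$ is at most $cM\ln^3M/(2\varepsilon^2)$.

Corollary 6 is a convergence theorem of the kind Laskey sought, with an explicit budget for the errors made along the way. CAR does not use the prior, so the larger-world model may be any belief network on the propositions.

The theorem also bounds outright mistakes. Suppose each report is the truth value of $c_t$, reversed with probability $\theta<1/2$. By Pinsker's inequality, rounding $q_t$ misjudges $z_t$ at most $2cM\ln^3M/(1-2\theta)^2$ times in expectation. If the statements are drawn independently from any fixed distribution, the agent's rule at a random one of the first $T$ periods therefore errs with probability $O(n^{r/2}\log^3n/T)$, for fixed $r$ and $\theta$. This is the Bayesian dependence on $T$.

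### 3.4 ARBITRARY STATEMENTS ABOUT TWO PROPOSITIONS

A *parity statement* asserts that an even number of the propositions in a given set are true. Parities call for a different method. It combines matrix exponentiated updates (Tsuda, Rätsch and Warmuth, 2005) with the second-order correction of Cesa-Bianchi, Mansour and Stoltz (2007).

*Theorem 7:* For reports on parities of at most $r$ propositions, with $r$ fixed, there is a deterministic polynomial-time agent with total error $O(n^{\lceil r/2\rceil}\log^2n)$.

*Corollary 8:* For reports on arbitrary Boolean statements about two propositions, there is a deterministic polynomial-time agent with total error $O(n\log^3n)$. The conclusions of Corollary 6 hold for her with this bound.

No agent, however powerful, can improve Corollary 8 by more than the factor $\log^3n$.

## 4 LIMITS ON BOUNDED AGENTS

For $r\ge3$, Theorem 5 leaves a polynomial gap between the bounded agent and the ideal one. There is good reason to think that it cannot be closed.

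The *hypergraph planted clique conjecture* (see Luo and Zhang, 2020) concerns a random $r$-uniform hypergraph on $n$ vertices, with each edge present independently with probability $1/2$. In the planted version, all edges within a random set of $\lfloor n^{1/2-\gamma}\rfloor$ vertices are added. The conjecture implies that, for fixed $r$ and $\gamma>0$, no randomized polynomial-time test distinguishes the two versions with error probability tending to zero.

*Theorem 9:* Assume the conjecture for a given $r\ge3$, and let $\varepsilon>0$. No agent using time polynomial in $n$ and $t$ has total error $O(n^{r/2-\varepsilon})$ for all $\omega$ and all sequences of reports on conjunctions of $r$ literals.

Subject to the conjecture, then, bounded computation multiplies the total error on clauses by $n^{r/2-1}$, up to lower-order factors. If the conjecture holds for every $r$, no efficient agent has polynomial total error on clauses of unrestricted length.

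The results have limits. They rely on (1), so unlike the regret bounds of Section 1 they do not cover adversarial reports. I have not determined the best exponent for general statements about three or more propositions. Nor have I determined it for reports whose probability takes more than two values as the propositions vary. The constants have not been optimized and are far from practical.

## A APPENDIX: PROOFS OF RESULTS

Throughout, $\mathbb E_t$ denotes expectation under $P_\omega$ given $\mathcal H_{t-1}$.

*Proof of Lemma 1:* We have $f^1=\bar f(1+g)$, $f^0=\bar f(1-g)$, $|g|\le1$ and $\sum\bar fg=0$. Hence $\mathbb E_tg(X_t)=(2z_t-1)w_t$ and $\mathbb E_tg(X_t)^2\le2w_t$. Since

$$Y_t-qw_t=\tfrac12\big(g(X_t)+(1-2q)w_t\big),$$

its absolute value is at most 1 and its mean is $w_t(z_t-q)$. Its second moment is at most $(2w_t+3w_t^2)/4\le2w_t$. This proves (a).

For (b), suppose $z_t=1$; the other case is symmetric. Let $F(u)$ be the divergence when $q_t=1-u$. The forecast distribution is then $\bar f\,(1+(1-2u)g)$, so for $0<u<1$,

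$$F'(u)=\sum\bar f\,\frac{2g(1+g)}{1+(1-2u)g}=4u\sum\frac{\bar fg^2}{1+(1-2u)g}\le\frac{2w_t}{1-u}.$$

The last step uses $1+(1-2u)g\ge2u(1-u)$. Integrating from $F(0)=0$ gives (b).

For (c), fix a statement with truth value $z$. Let $R_t$ be the product of $f_s^{1-z}(X_s)/f_s^z(X_s)$ over the reports on it up to period $t$. Since

$$\sum\sqrt{f^0f^1}=\sum\bar f\sqrt{1-g^2}\le e^{-w_t/2},$$

the process $\sqrt{R_t}\,\exp(\frac12\sum w_s)$, with the sum over the same reports, is a supermartingale.

Let $\tau$ be the period at whose end the statement becomes settled. In each later period $t$ that concerns it, the log ratio of the true probability of $X_t$ to its forecast probability is $\ln(1+R_{t-1})-\ln(1+R_t)$. These terms telescope. Because $\ln(1+R)\le\sqrt R$, their expected sum up to any time $T$ is at most

$$\mathbb E\big[1\{\tau\le T\}\sqrt{R_\tau}\big]\le e^{-L/2}.$$

Summing over statements gives at most $M^2e^{-L/2}\le1$. Finally, each statement receives weight at most $L+1\le2L$ while unsettled.

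*Proof of Lemma 2:* By Lemma 1(a), every factor in (4) is at least $1/2$. In an open period divided between levels $j$ and $j+1$, the total capital of all tests changes by

$$\sum_{k\in\{j,j+1\}}\pi_{tk}\Big[G_kY_t+w_t\big(D_k\beta_k/2-2U_k\beta_k\big)\Big].$$

For both values of $k$ we have $\beta_k/2\le\beta_j\le2\beta_k$. The change is therefore at most $(Y_t-\beta_jw_t)\sum_k\pi_{tk}G_k$, which is zero by (5). So no test's capital ever exceeds $M^7$.

F::ix a test. Write its factor in period $t$ as $1+x_t$ and its capital as $K_t$. For $x\ge-1/2$ we have $1/(1+x)\le1-x+2x^2$. It follows that

$$K_t^{-1}\exp\sum_{s\le t}\big(\mathbb E_sx_s-2\,\mathbb E_sx_s^2\big)$$

is a nonnegative supermartingale starting at 1. By Ville's inequality, the probability that it ever exceeds $M^8$ is at most $M^{-8}$. Thus, with probability at least $1-1/M$, every test satisfies at all times

$$\sum_{s\le t}\big(\mathbb E_sx_s-2\,\mathbb E_sx_s^2\big)\le15\ln M=L. \tag{A-1}$$

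By Lemma 1(a), $\sum\mathbb E_sx_s^2\le2\eta^2A$. For an upper test, $\sum\mathbb E_sx_s=\eta(A^+-2\beta A)$, and (A-1) gives (6). For a lower test, $\sum\mathbb E_sx_s=\eta(\beta A/2-A^+)$ with $\eta=\beta/16$. Then (A-1) gives $A^+\ge\beta A/4-16L/\beta$, which implies (7).

*Proof of Lemma 3:* By Lemma 1(c) and (8), a half has at most $M^2$ possible block numbers at each level. Each side has at most $M^2$ halves. So each level has at most $4M^4+\nu+1\le5M^4$ tests. There are at most $M$ levels, and $5M^5\le M^7$.

Now assume the agent is calibrated. The test for a false literal has $A^+=0$. By (7), its $A$ never reaches $128L/\beta^2$, so the literal is never accepted.

Consider a fine level. Define the *true mass* of a block as the sum of $m_tz_t$ over its periods. A block on side $i$ has mass at most $2\Delta_i$, and $L/\eta_i=\eta_i\Delta_i$. By (6), its true mass is at most $(4\beta+9\eta_i)\Delta_i$.

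Let $b$ be a block of a true half, and put $\Pi_b^+=\sum_tm_th_t(b)z_t$. This is the sum of $m_sm_tz_t$ over pairs $s<t$ such that $s$ belongs to $b$, and $s$ and $t$ share a block on the other side. If $z_t=1$, the shared half is true. Both halves of $c_s$ are then true, so $z_s=1$.

Hence $\Pi_b^+$ is at most the true mass of $b$ times the largest true mass of a block on the other side. We have $\eta_1\eta_2=\beta/C$, and each of $\beta,\eta_1,\eta_2$ is at most $1/C$. Therefore

$$\Pi_b^+\le(4\beta+9\eta_1)(4\beta+9\eta_2)\,\Delta_1\Delta_2\le\frac{169}{C}\,\beta\Delta_1\Delta_2. \tag{A-2}$$

Suppose $\Pi_b\ge\Delta_1\Delta_2/72$. The lower test for $b$ then has

$$A=\frac{\Pi_b}{2L}\ge\frac{C^2L}{144\beta^2}\ge\frac{128L}{\beta^2}.$$

So (7) gives $\Pi_b^+\ge\beta\Pi_b/8\ge\beta\Delta_1\Delta_2/576$. This contradicts (A-2), because $169\cdot576<C$. A true half is therefore never rejected.

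*Proof of Lemma 4:* It suffices to bound the mass $V$ at one level up to an arbitrary finite time.

At level $J$ we have $\beta\le1/M$, so Lemma 1(c) gives $\beta V\le2LM$.

At a coarse level, charge each open period to a literal of $c_t$ that has not yet been accepted. No literal is charged more than $128L/\beta^2+1$. Since $1/\beta<C\kappa$ and $\nu\kappa\le M$,

$$\beta V\le129\,\nu L/\beta\le129\,CLM.$$

At a fine level, put $S=N_1\Delta_1+N_2\Delta_2=2CLM/\beta$. I show that $V\le S$. Only periods of positive mass are considered. Side $i$ has at most $N_i+V/\Delta_i$ nonempty blocks.

Call a period *early* if, for both $i=1$ and $i=2$, the later periods of its block on side $i$ have mass at least $\Delta_i/5$. Within one block on side $i$, the periods violating this condition have mass at most $\Delta_i/5+1\le\Delta_i/4$. The early periods therefore have mass at least

$$V-\frac{S+2V}{4}=\frac{2V-S}{4}. \tag{A-3}$$

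For each nonempty block $b$, let $\Pi_b^*$ be its path mass just before its last period. Let $Q$ be the sum, over these blocks, of $\Pi_b^*$ divided by the capacity of the side opposite to $b$.

The last period of $b$ was open, so its half had not been rejected, and $\Pi_b^*<\Delta_1\Delta_2/72$. Each block on side $i$ thus contributes at most $\Delta_i/72$ to $Q$, and

$$Q\le\frac{S+2V}{72}. \tag{A-4}$$

Now take an early period $s$. Name its two blocks $b$ and $b'$ so that $b$ ends no later than $b'$, and let $b$ be on side $i$. The periods of $b$ after $s$ have mass at least $\Delta_i/5$. All of them, with at most one exception, precede the last period of $b'$. So the pairs beginning with $s$ contribute at least

$$m_s(\Delta_i/5-1)\ge m_s\Delta_i/6$$

to $\Pi_{b'}^*$, and hence at least $m_s/6$ to $Q$. By (A-3), $Q\ge(2V-S)/24$. Combining this with (A-4) gives $3(2V-S)\le S+2V$, that is, $V\le S$.

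*Proof of Theorem 5:* By Lemma 1, it suffices to show that $\sum w_t\lambda_t$, taken over the unsettled periods, has expectation $O(M\ln^3M)$. In these periods $\beta_J\le q_t\le1-\beta_J$, where $1/(2M)<\beta_J\le1/M$. Hence $\lambda_t\le\ln(2M)$, and the sum never exceeds $2LM^2\ln(2M)$. Calibration fails with probability at most $1/M$, so failure contributes at most $2LM\ln(2M)$ to the expectation.

Suppose the agent is calibrated. By Lemma 3, rules 2 and 3 give probability $1-\beta_J$ to the correct truth value. In those periods $\lambda_t\le2/M$, so together they contribute at most $4LM$.

For the open periods, let $V_j^+=\sum_tm_{tj}z_t$. Since $\lambda_t$ is convex in $q_t$ and $-\ln(1-\beta_j)\le2\beta_j$, they contribute at most

$$\sum_{j=1}^J\big(V_j^+\ln(2M)+2\beta_jV_j\big). \tag{A-5}$$

At level 1, $V_1^+\le V_1=2\beta_1V_1$. For $j\ge2$, the first family of tests and (6) give

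$$V_j^+\le6\beta_jV_j+L/\beta_j\le6\beta_jV_j+2LM.$$

By Lemma 4, (A-5) is $O(JLM\ln M)=O(M\ln^3M)$.

CAR needs only the capitals, the isolated posteriors, the decisions made, and running totals for statements, literals, halves, blocks and pairs of blocks. There are $M^{O(1)}$ of these, and each period updates them with $M^{O(1)}$ operations.

*Proof of Corollary 6:* Under the mixture, $P(E_t\mid\mathcal H_{t-1})$ is the conditional mean of $\varphi_t^{z_t}$ given $\mathcal H_{t-1}$. The forecast $p_t$ is $\mathcal H_{t-1}$-measurable, and $d$ is convex in its first argument. By Jensen's inequality, the left side of (11) is at most the prior average of $\mathrm{Err}(\omega)$. The remaining claims follow from Pinsker's inequality, $d(a\,\|\,b)\ge2(a-b)^2$.

*Proof of Theorem 7:* Index coordinates by the sets $I$ of at most $\lceil r/2\rceil$ propositions, including the empty set. Let $N$ be their number. In this proof take $M=N+1$ and $L=15\ln M$, and treat settled statements as before. There are at most $M^2$ statements, so Lemma 1 applies.

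Define the vector $v$ by $v_I=(-1)^{\sum_{i\in I}\omega_i}$. The empty parity is known to be true and can be ignored. Split the set underlying any other $c_t$ into two disjoint index sets $I\ne I'$. Then $\sigma_t=2z_t-1$ equals $v_Iv_{I'}$.

The agent maintains a symmetric $N\times N$ matrix $\Lambda$, initially zero. In an unsettled period she computes $\rho=e^\Lambda$ and

$$\mu_t=\frac{2\rho_{II'}}{\rho_{II}+\rho_{I'I'}},\qquad B_t=e_Ie_{I'}^\top+e_{I'}e_I^\top-\mu_t\big(e_Ie_I^\top+e_{I'}e_{I'}^\top\big),$$

where the $e_I$ are the standard basis vectors. Since $\rho$ is positive definite, $|\mu_t|\le1$. By construction, $\operatorname{tr}(\rho B_t)=0$.

She sets $q_t=1-1/M$ if $\mu_t\ge0$, and $q_t=1/M$ otherwise. After the report she puts

$$\xi_t=Y_t-w_t(1+\mu_t)/2,\qquad Z_t=\xi_tB_t/8,$$

and adds $Z_t-Z_t^2$ to $\Lambda$.

We have $\|Z_t\|\le1/4$, and $e^{x-x^2}\le1+x$ for $x\ge-1/2$. By the Golden–Thompson inequality,

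$$\operatorname{tr}e^{\Lambda+Z_t-Z_t^2}\le\operatorname{tr}\big(\rho\,e^{Z_t-Z_t^2}\big)\le\operatorname{tr}\rho+\operatorname{tr}(\rho Z_t)=\operatorname{tr}\rho.$$

So $\operatorname{tr}e^\Lambda\le N$ at all times, and $v^\top\Lambda v\le N\ln N$.

Direct calculation gives $v^\top B_tv=2(\sigma_t-\mu_t)$ and $\|B_tv\|^2=2(\sigma_t-\mu_t)^2$. By Lemma 1(a), $\mathbb E_t\xi_t=w_t(\sigma_t-\mu_t)/2$ and $\mathbb E_t\xi_t^2\le2w_t$. Hence

$$\mathbb E_t\,v^\top(Z_t-Z_t^2)v\ge w_t(\sigma_t-\mu_t)^2/16.$$

Summing over the unsettled periods,

$$\mathbb E\sum w_t(\sigma_t-\mu_t)^2\le16N\ln N. \tag{A-6}$$

If $q_t$ favors the wrong truth value, then $(\sigma_t-\mu_t)^2\ge1$ and $\lambda_t=\ln M$. Otherwise $\lambda_t\le2/M$. By (A-6) and Lemma 1(c),

$$\mathbb E\sum w_t\lambda_t\le16N\ln N\ln M+4LM.$$

Lemma 1(b) and (c) complete the proof.

*Proof of Corollary 8:* Of the sixteen Boolean functions of two propositions, two are constant, four are literals, eight are conjunctions or their negations, and two are the parity and its negation. Forecast the constants exactly, and remove negations by exchanging $\varphi_t^0$ and $\varphi_t^1$. Send literals and conjunctions to CAR with $r=2$, and send parities to the agent of Theorem 7. Each agent treats the periods not sent to her as reports of weight zero. Their errors add, and the proof of Corollary 6 applies unchanged.

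*Proof of Theorem 9:* We may assume $\varepsilon<1$. Suppose an agent has total error at most $R=O(n^{r/2-\varepsilon})$. Put

$$k=\lfloor n^{1/2-\varepsilon/(2r)}\rfloor,\qquad\Gamma=\binom kr\ln2.$$

Then $\Gamma\to\infty$ and $R/\Gamma\to0$.

Given a hypergraph, present its $r$-sets of vertices in a fixed order. Treat each as a conjunction of positive literals, with $\varphi_t^0=1/2$ and $\varphi_t^1=1$, and let $X_t$ indicate whether the edge is present. Let $Q(X)$ be the product of the probabilities the agent assigns to the observed outcomes. Let $P_0$ be the uniform distribution on hypergraphs. Declare that a clique was planted if $\ln(Q(X)/P_0(X))\ge\Gamma/2$. This test runs in polynomial time.

For each value of the agent's random choices, $Q$ is a probability distribution. By Markov's inequality, the test errs under $P_0$ with probability at most $e^{-\Gamma/2}$.

If a clique is planted, let $\omega$ be the indicator of its vertex set. The reports then obey (1), and $\ln(P_\omega(X)/P_0(X))=\Gamma$ with probability 1. The variable $W=\ln(P_\omega(X)/Q(X))$ has mean at most $R$, by the chain rule for divergence. Its negative part has mean at most $\mathbb Ee^{-W}\le1$, so its positive part has mean at most $R+1$. The test errs only if $W>\Gamma/2$, which has probability at most $2(R+1)/\Gamma$.

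Both error probabilities tend to zero, contradicting the conjecture.
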